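# Sharp Spectral Thresholds for Global Decentralized Landing on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

The decentralized algorithm PLADOS enforces consensus and orthogonality by alternating neighbor averaging with a cubic landing map. Its guarantees require the nodes to start near a common point of $\mathrm{St}(p,r)$. We determine how well connected a network must be for this iteration to reach feasible consensus from almost every initialization of spectral norm below $\sqrt7$. The critical second singular value of the mixing matrix is exactly $9/11$ when $p=r$, lies in $[0.8695,0.8710]$ when $p=r+1$, and equals $1$ when $p\ge r+2$. These values hold for every $r$ and uniformly in the number of nodes. For the consensus energy with a quadratic orthogonality penalty of weight $\mu$, all three thresholds are exact. There is no spurious second-order critical point once the algebraic connectivity exceeds $2\mu/3$, $2\mu/5$, and $0$, respectively. The extremal networks are a single edge and a ring.

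## 1 Introduction

In decentralized optimization with orthogonality constraints, $n$ nodes exchange matrices with their neighbors in order to solve
$$\min_{X\in \mathrm{St}(p,r)}\ \frac1n\sum_{i=1}^n f_i(X),\qquad \mathrm{St}(p,r)=\{X\in\mathbb R^{p\times r}:X^\top X=I_r\}.$$
The algorithm PLADOS of Li and Hu (2026) does so without retractions. It adds small stochastic gradient steps to the *penalty-only scheme*
$$X_i^{t+1}=\sum_j w_{ij}\,\phi(X_j^t),\qquad \phi(X)=X-\gamma X(X^\top X-I_r),\tag{1}$$
with $\gamma=1/3$ on every network. Their analysis takes place in a small tube around the feasible consensus states.

Outside such a tube, topology matters. The Stiefel manifold is disconnected for $p=r$ and is not simply connected for $p=r+1$. Consensus flows that stay on the manifold can be trapped in both cases. The iterates of (1), however, may pass through rank-deficient matrices, so they can change orientation or unwind a loop. Averaging favors this escape and the landing map resists it.

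It is therefore natural to ask: *how large a spectral gap lets landing overcome the topology of the Stiefel manifold?* We show that the answer is governed by $p-r$, and we compute it.

### 1.1 Related Work

**Consensus with hard constraints.** Markdahl et al. (2020) proved almost global convergence of the Riemannian consensus flow on all connected graphs when $2p\ge3(r+1)$. McRae and Boumal (2024) extended this to $p\ge r+2$, which is optimal by Markdahl (2021). Ling (2026) gives further landscape guarantees for low-rank synchronization. Thunberg and Sidorenko (2026) treat a projected iteration on spheres. Our result for $p\ge r+2$ is the infeasible counterpart of the McRae–Boumal theorem, and the test directions in Lemma 3.5 extend theirs off the manifold. Our main concern is the two cases in which their conclusion fails.

**Diffusively coupled networks.** The classical contraction argument (Conway et al., 1978; Arcak, 2011) forces agreement when the spectral gap exceeds the largest local expansion rate. For (1) it requires $\sigma_2(W)<3/4$, because $\phi$ is $4/3$-Lipschitz on the spectral unit ball. Beyond that value nonconstant fixed points exist, so no argument covering every initialization can do better. For $(p,r)=(2,1)$, the continuous-time model is a Stuart–Landau network. Chen and Hsiao (2026) and Pouradier Duteil et al. (2026) give sufficient conditions for its synchronization.

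For $r=1$, the stability boundaries of our two continuous-time examples are known. They are the bifurcation of two coupled bistable particles (Berglund et al., 2007) and the finite-size Eckhaus boundary (Tuckerman and Barkley, 1990). What we prove is that no other graph, equilibrium, or matrix size is worse.

**Retraction-free methods.** Landing was introduced by Ablin and Peyré (2022). Li and Hu (2026) proved local linear convergence of (1) and used it to obtain linear speedup for PLADOS. Table 1 compares the available guarantees.

**Table 1.** Conditions for consensus. The last row concerns the landscape of the energy (2).

| Result | Scope | $p=r$ | $p=r+1$ | $p\ge r+2$ |
|---|---|---|---|---|
| Riemannian flow | almost every start | fails on all graphs | fails on some graphs | all graphs |
| Scheme (1), Li and Hu | small tube | $\sigma_2<1$ | $\sigma_2<1$ | $\sigma_2<1$ |
| Scheme (1), contraction | unit ball | $\sigma_2<3/4$ | $\sigma_2<3/4$ | $\sigma_2<3/4$ |
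| **Scheme (1), Theorem 3.7** | almost every start | $\sigma_2<9/11$ (sharp) | $\sigma_2<20/23$ (fails at $27/31$) | $\sigma_2<1$ |
| **Energy (2), Theorem 3.8** | whole space | $\lambda_2>2\mu/3$ (sharp) | $\lambda_2>2\mu/5$ (sharp) | $\lambda_2>0$ |

### 1.2 Contributions

- **Thresholds for global landing.** We find the critical value of $\sigma_2(W)$ exactly for $p\ne r+1$, and to within $1/713$ for $p=r+1$. Below it, PLADOS with small stepsizes reaches its local tube from almost every start.
- **The exact range of safe penalty parameters.** We find the largest penalty weight, relative to the algebraic connectivity, that creates no spurious minimum on any graph.
- **A gap principle for infeasible fixed points.** On a well-connected network, every fixed point splits into a common orthonormal block and a block that is far from feasible on average. This is what makes the constants independent of $n$ and $r$.

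## 2 Problem Formulation

For a stack $\mathbf X=(X_1,\dots,X_n)$, let $\Phi(\mathbf X)=(\phi(X_i))_i$. A bold network matrix such as $\mathbf W$ acts on the node index, so (1) iterates $F=\mathbf W\Phi$. The feasible consensus set is $\mathcal C=\{(Q,\dots,Q):Q\in\mathrm{St}(p,r)\}$. Put
$$Y_i=\phi(X_i),\qquad B_i=I_r-X_i^\top X_i,\qquad D_i=D\phi(X_i),\qquad \mathbf D=\operatorname{diag}(D_i).$$

We call the eigenvalues of $B_i$ the *defects* of node $i$. The symbol $\mathbb E$ denotes the average over nodes. For a function of a defect $b$, it denotes the average over all $nr$ defects. Unmarked norms are Euclidean or Frobenius norms, and $J=\mathbf 1\mathbf 1^\top/n$.

### 2.1 Assumptions

**Assumption 2.1 (Network and coefficient).** We have $n\ge2$, $p\ge r\ge1$, and $0<\gamma\le1/3$. The matrix $W$ is symmetric, nonnegative, and doubly stochastic, with $\sigma_2(W)=\|W-J\|_2<1$.

### 2.2 The landing threshold and the penalized energy

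Let $\Omega=\{\mathbf X:\max_i\|X_i\|_2<\sqrt{1+2/\gamma}\}$. For $\gamma=1/3$ the radius is $\sqrt7$. We say that $W$ *lands* if $F^t(\mathbf X^0)$ converges to a point of $\mathcal C$ for Lebesgue-almost every $\mathbf X^0\in\Omega$. Define
$$\sigma_\star(p,r)=\inf\{\sigma_2(W): W\text{ does not land}\},$$
where networks of all sizes are allowed and $\inf\emptyset=1$.

We also consider the energy
$$\mathcal P(\mathbf X)=\frac12\langle\mathbf X,\mathbf L\mathbf X\rangle+\frac\mu4\sum_i\|X_i^\top X_i-I_r\|^2,\qquad\mu>0.\tag{2}$$
Here $L$ is the Laplacian of a connected graph with nonnegative weights, and $\lambda_2(L)$ is its smallest positive eigenvalue.

## 3 Convergence Analysis

We first reduce the dynamics to stable fixed points. We then show that a spectral gap forces the defects of a spurious fixed point to be large, whereas stability forces them to be small. Proofs appear in Appendices A–D.

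### 3.1 Reduction to stable configurations

Let $W$ be symmetric, nonnegative, and doubly stochastic, with second largest eigenvalue $\nu(W)<1$. Here the eigenvalue $-1$ is allowed. We call $(W,\mathbf X)$ a *stable configuration* if
$$\max_i\|X_i\|_2\le1,\qquad \mathbf X=\mathbf W\Phi(\mathbf X),\qquad \mathbf W\preceq\mathbf D^{-1}.\tag{3}$$
The first condition implies $\mathbf D\succ0$; see Appendix A.1.

**Lemma 3.1 (Limit cycles).** *For every $\mathbf X^0\in\Omega$, the limits $\mathbf A=\lim\mathbf X^{2t}$ and $\mathbf A'=\lim\mathbf X^{2t+1}$ exist. For almost every $\mathbf X^0\in\Omega$, the $2n$-node stack $(\mathbf A,\mathbf A')$ is a stable configuration for*
$$\widetilde W=\begin{pmatrix}0&W\\W&0\end{pmatrix},\qquad\text{and}\qquad\nu(\widetilde W)=\sigma_2(W).$$

Call a stable configuration *reduced* if
$$s:=\max\{\|\mathbb E X_i^\top X_i\|_2,\ \|\mathbb E X_iX_i^\top\|_2\}<1.$$

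**Lemma 3.2 (Splitting).** *Let $(W,\mathbf X)$ be a stable configuration with $\mathbf X\notin\mathcal C$. In suitable orthonormal bases common to all nodes, $X_i=\operatorname{diag}(X_i',I_m)$ with $0\le m<r$, and $(W,\mathbf X')$ is a reduced stable configuration.*

Splitting preserves $p-r$. It therefore suffices to exclude reduced configurations for every $r$.

### 3.2 A spectral gap forces large defects

**Lemma 3.3 (Defect bounds).** *Fix a row of the following table. Let $(W,\mathbf X)$ be a reduced stable configuration with $\nu(W)<1/(1+\gamma\kappa)$. In row III, assume also that $W\succ0$.*

| Row | $\kappa$ | $\underline b$ | $\theta$ |
|---|---|---|---|
| I | $2/3$ | $2/3$ | $-1$ |
| II | $9/20$ | $0.435$ | $4/5$ |
| III | $2/5$ | $3/8$ | $1$ |

*Then, with $d=b-\kappa$,*
$$\mathbb E\,b\ge\underline b,\qquad \mathbb E[d+\theta d^2]>0.\tag{4}$$

The spectral gap controls only the variance of the stack. The proof controls its mean through the identity $\mathbb E[X_iB_i]=0$.

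### 3.3 Stability forces small defects

For square matrices, one inequality suffices.

**Lemma 3.4 (Square case).** *If $p=r$, every stable configuration satisfies $\mathbb E[d-\frac34d^2]\le0$, where $d=b-2/3$.*

For rectangular matrices, we test (3) with the directions $\Gamma-cY_i\Gamma^\top Y_i$. At feasible points and with $c=1$, these are the directions of McRae and Boumal (2024). Define the following functions of a defect $b\in[0,1]$:
$$\eta=\frac{\gamma b}{1+\gamma b},\qquad\omega=(1-\gamma)b+\gamma b^2,\qquad\beta=(1-2\gamma)b+(2\gamma-\gamma^2)b^2+\gamma^2b^3.$$
Put $v=1-\beta$ and $z=1-\omega$. Subscripts $k,l$ refer to the defects of one node.

**Lemma 3.5 (Quadratic test directions).** *Every stable configuration satisfies*
$$\mathbb E\sum_{k=1}^r\eta_k\Big[r+2-p-\sum_{l=1}^r\omega_l-\beta_k(1+\omega_k)\Big]\ge0.\tag{5}$$
*If $(p,r)=(2,1)$, then $\mathbb E\,q_c(b)\ge0$ for every $c\in\mathbb R$, where*
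$$q_c(b)=-\eta+(1-cv)^2\frac{\gamma(2-3b)}{1-2\gamma+3\gamma b}+c^2(v^2-z^2).\tag{6}$$

Comparing these bounds with (4) gives the central estimate.

**Lemma 3.6 (No spurious stable configuration).** *A stable configuration has $\mathbf X\in\mathcal C$ in each of the following cases:*

1. *$p=r$ and $\nu(W)<3/(3+2\gamma)$;*
2. *$p=r+1$, $\gamma=1/3$, and $\nu(W)<20/23$;*
3. *$p\ge r+2$.*

### 3.4 Thresholds and consequences

Lemmas 3.1 and 3.6, together with the examples of Section 4, give the main result.

**Theorem 3.7 (Landing thresholds).** *Under Assumption 2.1, the following hold for every $r\ge1$.*

1. *$\sigma_\star(r,r)=3/(3+2\gamma)$, which equals $9/11$ for $\gamma=1/3$.*
2. *For $\gamma=1/3$, $\ 20/23\le\sigma_\star(r+1,r)\le27/31$.*
3. *If $p\ge r+2$, every network lands.*

For the energy (2), the middle threshold is exact as well.

**Theorem 3.8 (Sharp penalty thresholds).** *Let $\kappa_\star=2/3$ if $p=r$, $\kappa_\star=2/5$ if $p=r+1$, and $\kappa_\star=0$ if $p\ge r+2$. If $\lambda_2(L)>\kappa_\star\mu$, every point with $\nabla\mathcal P=0$ and $\nabla^2\mathcal P\succeq0$ lies in $\mathcal C$. For every $\kappa\in(0,\kappa_\star)$, there is a weighted graph with $\lambda_2(L)=\kappa\mu$ for which $\mathcal P$ has a local minimizer outside $\mathcal C$.*

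For $(p,r)=(2,1)$, the gradient flow of $\mathcal P$ is the Stuart–Landau network $\dot x_i=\mu(1-|x_i|^2)x_i-(Lx)_i$. Thus all of its nonsynchronous equilibria are linearly unstable when $\lambda_2(L)>2\mu/5$, and the constant cannot be lowered.

The interval in Theorem 3.7 is narrow enough to classify the standard rings.

**Corollary 3.9 (Metropolis rings).** *Let $p=r+1$ and $\gamma=1/3$. The ring on $n\ge3$ nodes with self and neighbor weights $1/3$ lands if and only if $n\le9$.*

Both success and failure persist under small gradient steps.

**Corollary 3.10 (PLADOS).** *Consider $\mathbf X_{k+1}=F(\mathbf X_k)-\alpha_k\mathbf S_k$, where $\|\mathbf S_k\|\le G$ whenever $\mathbf X_k\in\Omega$.*

1. *Suppose $W$ lands, and let $R>0$. For almost every $\mathbf X_0\in\Omega$ there are $T$ and $\alpha_\circ>0$ such that $\operatorname{dist}(\mathbf X_T,\mathcal C)\le R/2$ whenever all $\alpha_k\in[0,\alpha_\circ]$.*
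2. *For each mixing matrix in Section 4, there are $\alpha_\circ>0$ and a nonempty open set of initializations from which $\inf_k\operatorname{dist}(\mathbf X_k,\mathcal C)>0$ whenever all $\alpha_k\in[0,\alpha_\circ]$.*

The conclusion of part 1 is the initialization hypothesis of Li and Hu (2026, Theorem 3.7). Under their oracle assumptions, their bound for small constant stepsizes therefore applies from iteration $T$ onward.

## 4 Extremal Networks

Let $\vartheta=2\pi/n$ and index the nodes by $j\in\mathbb Z_n$. If $p=r$, take $n=2$ and $\xi_j=(-1)^j$. If $p=r+1$, take $n\ge5$ and $\xi_j=(\cos j\vartheta,\sin j\vartheta)^\top$. For $b\in(0,1)$, set
$$X_j=\operatorname{diag}\big(\sqrt{1-b}\;\xi_j,\ I_{r-1}\big).\tag{7}$$
Let $\mathcal O$ be the orbit of this stack under common left and right orthogonal transformations. It is a compact manifold disjoint from $\mathcal C$.

Call a sequence $(\ell_k)_{k\in\mathbb Z_n}$ *trapping* if $\ell_k=\ell_{-k}$, $\ell_0=0$, $\ell_{\pm1}=b$, all other terms exceed $b$, and
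$$b<\frac23\quad(p=r),\qquad\qquad \varrho:=\frac{\ell_2}{b}>2\ \text{ and }\ b<\frac{\varrho-2}{2\varrho-3}\quad(p=r+1).\tag{8}$$

**Lemma 4.1 (Traps).**

1. *If $L$ is circulant and the Fourier eigenvalues of $L/\mu$ are trapping, then $\mathcal O$ consists of local minimizers of $\mathcal P$.*
2. *Let $W$ be circulant with Fourier eigenvalues $w_k$, where $|w_k|<w_1$ for $k\ne0,\pm1$. Put $w_k'=w_k$ if $w_k>0$, and $w_k'=w_1/2$ otherwise. If $\ell_k=(1/w_k'-1)/\gamma$ is trapping, then $\mathcal O$ attracts a neighborhood of itself under $F$. In particular, $W$ does not land.*

### 4.1 A single edge

Let $p=r$. For $\sigma\in(3/(3+2\gamma),1)$, take the two-node matrix $W=J+\sigma(I-J)$. Then $b=(1/\sigma-1)/\gamma<2/3$, so $W$ does not land. For the energy, take $L=\kappa\mu(I-J)$ with $b=\kappa<2/3$.

### 4.2 Rings

Let $p=r+1$. The bound on $b$ in (8) increases with $\varrho$.

**Penalized energy.** Scale the cycle Laplacian so that $\lambda_2(L)=\kappa\mu$. Then $b=\kappa$ and $\varrho=2(1+\cos\vartheta)\to4$ as $n\to\infty$. Hence (8) holds for large $n$ whenever $\kappa<2/5$.

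**A weighted ring.** Let $\gamma=1/3$ and $n=11$. Give each node self weight $1-\tau$ and neighbor weights $\tau/2$, where $\tau(1-\cos\vartheta)=4/31$. Since $\cos\vartheta=0.84125\ldots$, we have $\tau<0.82$, and all eigenvalues exceed $-0.64$. Thus $\sigma_2(W)=w_1=27/31$ and $b=4/9$. Moreover,
$$0<w_2=1-\tfrac8{31}(1+\cos\vartheta)<\tfrac9{17}.$$
This gives $\ell_2>8/3$ and $\varrho>6$, so (8) holds.

**Metropolis rings.** Let $\gamma=1/3$ and $n\ge10$. Here $w_k=(1+2\cos k\vartheta)/3\ge-1/3$ and $\varrho=2(1+\cos\vartheta)w_1/w_2$. For $n=10$, we have $\varrho>5.8$ and $b<0.438<3.8/8.6$. For $n\ge11$, we have $\varrho>3.68$ and $b<0.356<1.68/4.36$. In both cases (8) holds.

## 5 Conclusion

With its fixed coefficient, the penalty-only scheme lands on every admissible network when $p\ge r+2$. In the two remaining cases it lands once the spectral gap exceeds an absolute constant, and explicit networks show that this constant is necessary. For $p=r+1$, the threshold of the energy is exact, but that of the iteration is located only within an interval of length $1/713$. We do not treat equality at the thresholds, and we give no bound on the entry time $T$.

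## A Global dynamics

### A.1 The derivative of the landing map

Differentiation gives
$$D\phi(X)[V]=(1+\gamma)V-\gamma(VX^\top X+XX^\top V+XV^\top X).$$
Choose bases in which $X$ is diagonal with singular values $x_1,\dots,x_r$, and let $E_{jk}$ be the matrix units. Then $D\phi(X)$ has an orthogonal eigenbasis with eigenvalues $1+\gamma-\gamma\tau$, where
$$\tau=\begin{cases}x_k^2&\text{on }E_{jk},\ j>r,\\ 3x_k^2&\text{on }E_{kk},\\ x_k^2+x_l^2\pm x_kx_l&\text{on }E_{kl}\pm E_{lk},\ k<l\le r.\end{cases}\tag{9}$$
In particular, $0.12\,I\preceq D\phi(X)\preceq(1+\gamma)I$ when $\|X\|_2\le1.1$.

### A.2 Proof of Lemma 3.1

**Confinement.** The map $\phi$ acts on singular values through $\varphi(x)=x(1+\gamma-\gamma x^2)$. This function maps $[0,1]$ onto itself, and $|\varphi(x)|<x$ for $1<x<\sqrt{1+2/\gamma}$. Hence the continuous nondecreasing function $\chi(x)=\max_{[0,x]}|\varphi|$ satisfies $1\le\chi(x)<x$ on the latter interval. Averaging does not increase the largest spectral norm. Therefore $F(\Omega)\subset\Omega$ and $\limsup_t\max_i\|X_i^t\|_2\le1$.

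**Convergence.** We use a matrix version of the two-step energy of Marcus and Westervelt (1989). Write $\Phi=\nabla U$, and define
$$U(\mathbf X)=\sum_i\Big(\frac{1+\gamma}2\|X_i\|^2-\frac\gamma4\|X_i^\top X_i\|^2\Big),\qquad H(\mathbf X)=\langle\mathbf X,\Phi(\mathbf X)\rangle-U(\mathbf X),$$
$$\mathcal E(\mathbf X,\mathbf X')=H(\mathbf X)+H(\mathbf X')-\langle\Phi(\mathbf X),\mathbf W\Phi(\mathbf X')\rangle.$$
Put $e_t=\mathcal E(\mathbf X^{t-1},\mathbf X^t)$ and $\Delta_t=\|\mathbf X^{t+1}-\mathbf X^{t-1}\|$. For large $t$, the iterates lie in the convex set $\max_i\|X_i\|_2\le1.1$, where $U$ is $0.12$-strongly convex. Symmetry of $\mathcal E$ then gives
$$e_t-e_{t+1}=U(\mathbf X^{t+1})-U(\mathbf X^{t-1})-\langle\Phi(\mathbf X^{t-1}),\mathbf X^{t+1}-\mathbf X^{t-1}\rangle\ge0.06\,\Delta_t^2.$$
Also $\nabla_{\mathbf X}\mathcal E=D\Phi(\mathbf X)[\mathbf X-F(\mathbf X')]$, and symmetrically in $\mathbf X'$. Thus $\|\nabla\mathcal E(\mathbf X^{t-1},\mathbf X^t)\|\le(1+\gamma)\Delta_t$.

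We now follow the standard Łojasiewicz argument (Absil et al., 2005). The polynomial $\mathcal E$ equals $e_\infty=\lim e_t$ on the compact set of limit points of $(\mathbf X^{t-1},\mathbf X^t)$. Covering this set by finitely many Łojasiewicz neighborhoods gives $a\in(0,1)$ and $C$ with $(e_t-e_\infty)^{1-a}\le C\Delta_t$ for large $t$. By concavity,
$$(e_t-e_\infty)^a-(e_{t+1}-e_\infty)^a\ge0.06\,a\,\Delta_t/C.$$
So $\sum_t\Delta_t<\infty$, and both limits exist. Their blocks have spectral norm at most one, and $F(\mathbf A)=\mathbf A'$, $F(\mathbf A')=\mathbf A$.

**Stability.** We use the following result of Lee et al. (2019, Theorem 2). For a $C^1$ self-map of a manifold with everywhere invertible differential, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set.

Let $\mathcal V=\operatorname{range}\mathbf W$ and $\mathcal U=\{\mathbf X\in\mathcal V:\max_i\|X_i\|_2<1.1\}$. Then $F(\mathcal U)\subset\mathcal U$. At each point of $\mathcal U$, the differential $\mathbf{WD}$ is injective on $\mathcal V$. Indeed, $\mathbf{WDV}=0$ with $\mathbf V\in\mathcal V$ implies $\langle\mathbf V,\mathbf{DV}\rangle=0$. The cited result, applied to $F^2$, gives an exceptional null set $\mathcal N\subset\mathcal U$.

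For $t\ge1$, the polynomial map $F^t$ from the full space to $\mathcal V$ has the surjective differential $(1+\gamma)^t\mathbf W^t$ at zero. It is therefore a submersion outside a proper algebraic set, so $(F^t)^{-1}(\mathcal N)$ is null.

Take $\mathbf X^0$ outside these countably many null sets, and let $\mathbf D,\mathbf D'$ be the derivatives of $\Phi$ at $\mathbf A,\mathbf A'$. The operator $\mathbf{WD'WD}$ has range in $\mathcal V$, so its spectral radius on the full space is at most one. It is similar to $\mathbf K\mathbf K^\top$, where $\mathbf K=\mathbf D^{1/2}\mathbf W(\mathbf D')^{1/2}$. Hence $\|\mathbf K\|_2\le1$, which is equivalent to $\widetilde{\mathbf W}\preceq\operatorname{diag}(\mathbf D,\mathbf D')^{-1}$. Finally, the eigenvalues of $\widetilde W$ are those of $W$ and their negatives, so $\nu(\widetilde W)=\sigma_2(W)$. ∎

## B Defect estimates

Since $\phi(X)^\top=\phi(X^\top)$, the transposed stack also satisfies the first two conditions in (3).

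### B.1 Proof of Lemma 3.2

Suppose $\|\mathbb EX_i^\top X_i\|_2=1$. Since every $B_i\succeq0$, some unit vector $e$ satisfies $B_ie=0$ for all $i$. Then $Y_ie=X_ie$, so the stack $(X_ie)_i$ is fixed by $W$. Because $\nu(W)<1$, it is constant. Thus $X_ie=f$ and $X_i^\top f=e$ for one unit vector $f$. If instead $\|\mathbb EX_iX_i^\top\|_2=1$, transposition gives the same conclusion.

Completing $e$ and $f$ to bases gives $X_i=\operatorname{diag}(X_i',1)$. The map $\phi$ acts blockwise, and
$$D_i[\operatorname{diag}(V',0)]=\operatorname{diag}(D\phi(X_i')[V'],0).$$
So $\mathbf X'$ satisfies (3). Repeat this step while $s=1$. It cannot remove all $r$ columns, since $\mathbf X\notin\mathcal C$. ∎

### B.2 Proof of Lemma 3.3

Take $\epsilon=1/5$ in rows I and II, and $\epsilon=0$ in row III. Define
$$\psi(b)=b+\epsilon b^2,\quad h(b)=(1-b)\psi(b),\quad\widehat X=\mathbb EX_i,\quad Z_i=X_i-\widehat X,\quad N_i=X_iB_i.$$
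Since $Y_i=X_i+\gamma N_i$ and $W$ preserves averages, $\mathbb EN_i=0$.

**Step 1: a spectral inequality.** We claim that every vector $e$ satisfies
$$\psi(\kappa)\,\mathbb E\|Z_ie\|^2\le e^\top\mathbb E[h(B_i)]\,e,\tag{10}$$
with strict inequality unless $Y_ie$ is independent of $i$.

We have $\mathbb EZ_i^\top N_i=\mathbb E(I-B_i)B_i$ and $N_i^\top N_i=(I-B_i)B_i^2$. So the right side of (10) minus the left side equals
$$\mathbb E\big\langle(N_i-\kappa Z_i)e,\ ((1+\epsilon\kappa)Z_i+\epsilon N_i)e\big\rangle.$$
On an eigenspace of $W$ in $\mathbf 1^\perp$ with eigenvalue $\lambda$, the components of $\mathbf Z$ and $\mathbf N$ are $\lambda$ and $(1-\lambda)/\gamma$ times that of $\mathbf Y$. The squared component of $(Y_ie)_i$ therefore enters with coefficient
$$\gamma^{-2}\,[1-(1+\gamma\kappa)\lambda]\,[\gamma(1+\epsilon\kappa)\lambda+\epsilon(1-\lambda)].$$
The first bracket is positive by hypothesis. In rows I and II, the second is affine in $\lambda$, positive at $1$, and at least $2/5-17/45>0$ at $-1$. In row III it equals $\gamma\lambda>0$. This proves the claim.

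**Step 2: the gap.** We show that $b_0:=1-s\ge\underline b$, which gives the first bound in (4). We may assume $0<s<1$. Step 1 also applies to the transposed stack, so within this step we may assume $s=\|\mathbb EX_i^\top X_i\|_2$. Let $e$ be a corresponding unit eigenvector, so that $(\mathbb EB_i)e=b_0e$. Put
$$m=\|\widehat Xe\|,\qquad v_X=\mathbb E\|Z_ie\|^2=s-m^2,\qquad v_B=\mathbb E\|(B_i-b_0I)e\|^2.$$
With $k_0=1-\epsilon+2\epsilon b_0$, we have the exact expansion
$$h(b)=h(b_0)+h'(b_0)(b-b_0)-(k_0+\epsilon b)(b-b_0)^2.$$
Since $B_i\succeq0$, inequality (10) yields
$$\psi(\kappa)v_X\le s\psi(b_0)-k_0v_B.\tag{11}$$

Next we prove a matrix analogue of Pearson's skewness–kurtosis inequality:
$$b_0^2m^2\le v_Xv_B.\tag{12}$$
This is trivial if $m=0$. Otherwise let $f=\widehat Xe/m$. By the definition of $s$,
$$\mathbb E\|Z_i^\top f\|^2\le s-\|\widehat X^\top f\|^2\le s-m^2=v_X.$$
From $\mathbb EN_i=0$ we obtain $\mathbb E[Z_i(B_i-b_0I)e]=-b_0\widehat Xe$. Pairing this with $f$ and applying Cauchy–Schwarz proves (12).

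If $v_X=0$, then $m^2=s>0$, which contradicts (12). So we may put $t=m^2/v_X$ and $A=k_0b_0^2/s$. Combining (11) and (12) and then maximizing over real $t$ gives
$$\psi(\kappa)\le(1+t)(\psi(b_0)-At)\le\frac{(\psi(b_0)+A)^2}{4A}=\frac{(1+\epsilon b_0^2)^2}{4(1-\epsilon+2\epsilon b_0)(1-b_0)}.\tag{13}$$
The last expression increases with $b_0$, because its denominator decreases.

- In row III, (13) reads $2/5\le1/(4s)$, so $b_0\ge3/8$.
- In row II, $\psi(\kappa)=0.4905$. The last expression is below $0.49$ at $b_0=0.435$, so $b_0>0.435$.
- In row I, $\psi(\kappa)=34/45$. The last expression is below $0.7$ at $b_0=0.6$, so $b_0>0.6$. Then $k_0b_0>0.6>s(1+\epsilon b_0)$, which means $A>\psi(b_0)$. The first inequality in (13) now gives $\psi(\kappa)\le(1-t^2)\psi(b_0)$, so $b_0\ge2/3$.

**Step 3: the second bound.** We have $\mathbb E[X_i(B_i-\kappa I)]=-\kappa\widehat X$. Pairing with $\widehat X$ and using $\mathbb E\|X_i^\top\widehat X\|^2\le s\|\widehat X\|^2$ gives
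$$\kappa^2\|\widehat X\|^2\le s\,\mathbb E\|B_i-\kappa I\|^2.$$

The stack $\mathbf Y$ is not constant. Otherwise $\mathbf X=\mathbf Y$ would be constant, with $X_iB_i=0$ and $B_i\succ0$. Then $\mathbf X=0$ and $\mathbf D=(1+\gamma)I$, which violates (3).

Sum (10) over an orthonormal basis and use $\mathbb E\|Z_i\|^2=r\,\mathbb E(1-b)-\|\widehat X\|^2$. This gives
$$0<\mathbb E\Big[(1-b)(\psi(b)-\psi(\kappa))+\frac{\psi(\kappa)(1-\underline b)}{\kappa^2}\,d^2\Big].$$
Since $d\ge-\kappa$, the integrand is at most
$$\begin{aligned}
\text{I:}&\quad \tfrac{19}{45}d-(\tfrac{19}{30}+\tfrac d5)d^2\le\tfrac{19}{45}(d-d^2),\\
\text{II:}&\quad 0.649\,d+(0.3-0.2d)d^2\le0.649\,(d+\tfrac45d^2),\\
\text{III:}&\quad \tfrac35d+\tfrac9{16}d^2\le\tfrac35(d+d^2).
\end{aligned}$$
This proves (4). ∎

## C Stability estimates

### C.1 Proof of Lemma 3.4

Since $W\succeq2J-I$, stability gives $I+\mathbf D^{-1}\succeq2\mathbf J$. Put $K_i=2(I+D_i^{-1})^{-1}$ and $\widehat K=\mathbb EK_i$. Testing with $V_i=K_i\Gamma$ yields $\langle\Gamma,\widehat K\Gamma\rangle\ge\|\widehat K\Gamma\|^2$ for all $\Gamma$. Hence $\widehat K\preceq I$.

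By (9), the eigenvalues of $K_i-I$ are $\gamma f(\tau)$, where $f(\tau)=(1-\tau)/(2+\gamma-\gamma\tau)$. This function is decreasing and concave on $[0,3]$. Since $x_k^2+x_l^2\pm x_kx_l\le\frac32(x_k^2+x_l^2)$,
$$f(x_k^2+x_l^2\pm x_kx_l)\ge\tfrac12f(3x_k^2)+\tfrac12f(3x_l^2).$$
For $p=r$, it follows that $\operatorname{tr}(K_i-I)\ge\gamma r\sum_kf(3x_k^2)$. Now $1-3x_k^2=3d_k$, so averaging gives
$$0\ge\mathbb E\frac{2d}{2+3\gamma d}=\mathbb E\Big[d-\frac{3\gamma d^2}{2+3\gamma d}\Big]\ge\mathbb E\big[d-\tfrac34d^2\big].$$
The last step uses $3\gamma\le1$ and $d\ge-2/3$. ∎

### C.2 Proof of Lemma 3.5

Define the self-adjoint operators $T_i\Gamma=Y_i\Gamma^\top Y_i$. They satisfy $\operatorname{tr}T_i=\|Y_i\|^2$. Also $T_iT_j\Gamma=Y_iY_j^\top\Gamma Y_j^\top Y_i$, so $\operatorname{tr}(T_iT_j)=\langle Y_i,Y_j\rangle^2$.

Test (3) with $V_i=(I-cT_i)\Gamma$, and sum over an orthonormal basis of matrices $\Gamma$. Jensen's inequality gives $\sum_jw_{ij}\langle Y_i,Y_j\rangle^2\ge\langle Y_i,X_i\rangle^2$. Therefore $\mathbb EQ_c\ge0$, where at each node
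$$Q_c=\operatorname{tr}[(I-cT)^2D^{-1}]-pr+2c\|Y\|^2-c^2\langle X,Y\rangle^2.\tag{14}$$

Let $y_k=x_k(1+\gamma b_k)$ be the singular values of $Y$, and put $g_k=1-\eta_k=1/(1+\gamma b_k)$. Then $v_k=y_k^2$ and $z_k=x_ky_k=g_kv_k$. The operator $T$ is diagonal in the basis (9), with eigenvalues $0$, $v_k$, and $\pm y_ky_l$, respectively.

For $(p,r)=(2,1)$, formula (14) becomes
$$Q_c=g+\frac{(1-cv)^2}{1-2\gamma+3\gamma b}-2+2cv-c^2z^2=q_c(b).$$
This proves the second assertion.

Now let $c=1$ and let $p,r$ be arbitrary. Write $\beta[\cdot,\cdot]$ for the divided difference of $\beta$, and set
$$G_{kl}=\frac{\gamma g_kg_l}{\beta[b_k,b_l]},\qquad\text{so that}\qquad g_k-g_l=G_{kl}(v_k-v_l).$$
The coefficients of $\beta$ are positive, so $\beta[b_k,b_l]\ge\beta[b_k,0]>0$. Since $\beta_k=b_k\,\beta[b_k,0]$,
$$\beta_kG_{kl}\le\eta_kg_l.\tag{15}$$

The eigenvalue of $D^{-1}$ on $E_{jk}$, $j>r$, is $g_k$. On $E_{kl}\pm E_{lk}$ it is
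$$\frac{x_k\mp x_l}{y_k\mp y_l}=\frac{g_k+g_l}2+\frac{(y_k\pm y_l)^2}2G_{kl}.$$
By continuity, the right side is also valid when a denominator vanishes. With $k=l$ and the upper sign, it gives the eigenvalue on $E_{kk}$.

Put $S_{kl}=g_k+v_kz_l+v_l\beta_k^2G_{kl}$. The two eigenvectors with indices $k<l$ contribute $S_{kl}+S_{lk}$ to the trace in (14). The eigenvector $E_{kk}$ contributes $S_{kk}-2z_k+v_k\beta_k^2G_{kk}$. Summing and using $v_k-z_k=\eta_kv_k$ gives
$$Q_1=\sum_k\Big\{\eta_k\Big(2v_k-p+v_k\sum_lz_l\Big)+\beta_k^2\Big(v_kG_{kk}+\sum_lv_lG_{kl}\Big)\Big\}.$$
By (15) and $v_k+\beta_k=1$,
$$Q_1\le\sum_k\eta_k\Big[2v_k-p+\sum_lz_l+\beta_kz_k\Big].$$
Substituting $v=1-\beta$ and $z=1-\omega$ proves (5). ∎

### C.3 Proof of Lemma 3.6

Suppose $\mathbf X\notin\mathcal C$. By Lemma 3.2, we may assume that the configuration is reduced.

**The case $p=r$.** Row I of Lemma 3.3 gives $\mathbb Ed>\mathbb Ed^2$, whereas Lemma 3.4 gives $\mathbb Ed\le\frac34\mathbb Ed^2$. These are incompatible.

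**The case $p\ge r+2$.** Each summand in (5) is nonpositive, and it is negative if $b_k>0$. So all defects vanish, which contradicts $s<1$.

**The case $p=r+1$ with $r\ge2$.** For $\gamma=1/3$,
$$\eta=\frac b{3+b},\qquad\omega=\frac{2b+b^2}3,\qquad\beta=\frac{3b+5b^2+b^3}9.$$
Since $\eta\omega\ge\frac29b^2$, the arithmetic–geometric mean inequality gives $\eta_k\omega_l+\eta_l\omega_k\ge\frac49b_kb_l$. The sum in (5) is therefore at most
$$\sum_k\zeta(b_k)-\frac29\Big(\sum_kb_k\Big)^2,\qquad\text{where }\ \zeta=\eta(1-\omega-\beta-\beta\omega)+\frac29b^2.$$
From $\omega+\beta+\beta\omega\ge b+\frac{10}9b^2+\frac{16}{27}b^3$ we obtain
$$(3+b)\big(\zeta-\tfrac1{12}\big)\le\Pi_1(b):=-\tfrac14+\tfrac{11}{12}b-\tfrac13b^2-\tfrac89b^3-\tfrac{16}{27}b^4.$$
We have $\Pi_1(0.4)<-0.008$, $|\Pi_1'(0.4)|<0.08$, and $\Pi_1''\le-2/3$ on $[0,1]$. Taylor's theorem gives $\Pi_1<-0.008+\frac34(0.08)^2<0$, so $\zeta<1/12$. By (5), Jensen's inequality, and row II of Lemma 3.3,
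$$0\le\frac r{12}-\frac29(0.435\,r)^2=r\Big(\frac1{12}-0.04205\,r\Big).$$
This is false for $r\ge2$.

**The case $(p,r)=(2,1)$.** Expanding (6) with $\gamma=1/3$ and $c=3/4$ gives
$$48(3+b)(1+3b)\,q_{3/4}(b)=18+21b-217b^3-182b^4-29b^5+4b^6+b^7.$$
For $d=b-9/20$, we have $\frac{15}{32}(d+\frac45d^2)=\frac38(b^2+0.35b-0.36)$. Hence
$$\begin{aligned}&48(3+b)(1+3b)\Big[q_{3/4}(b)+\tfrac{15}{32}\big(d+\tfrac45d^2\big)\Big]\\&\qquad=-1.44-24.9b+97.56b^2-18.1b^3-128b^4-29b^5+4b^6+b^7.\end{aligned}$$
This polynomial is negative at $b=0$. On $(0,1]$ it is at most $b^2(97.56-\Pi_2(b))$, where
$$\Pi_2(b)=1.44b^{-2}+24.9b^{-1}+18.1b+128b^2+24b^3.$$
We have $\Pi_2(0.45)>98.6$, $|\Pi_2'(0.45)|<7$, and $\Pi_2''\ge256$. So $\Pi_2>98.6-49/512>97.56$, and the polynomial is negative on $[0,1]$. Row II of Lemma 3.3 now gives $\mathbb E\,q_{3/4}<0$, which contradicts Lemma 3.5. ∎

## D Traps and proofs of the main results

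### D.1 Proof of Lemma 4.1

Let $\Lambda$ be the symmetric circulant matrix with a trapping sequence of eigenvalues. At the stack (7), put $\mathcal H=\boldsymbol\Lambda-(\mathbf D-I)/\gamma$. Then
$$\langle\mathbf V,\mathcal H\mathbf V\rangle=\langle\mathbf V,\boldsymbol\Lambda\mathbf V\rangle+\sum_j\Big[\tfrac12\|X_j^\top V_j+V_j^\top X_j\|^2-\langle V_j,V_jB_j\rangle\Big].$$
We claim that $\mathcal H\succeq0$ and that its kernel is the tangent space of $\mathcal O$. All points of $\mathcal O$ solve $(\boldsymbol\Lambda\mathbf X)_j=X_jB_j$, so this tangent space lies in the kernel.

Put $u=1-b$ and $x_j=\sqrt u\,\xi_j$. Partition
$$V_j=\begin{pmatrix}a_j&C_j\\h_j^\top&M_j\end{pmatrix}$$
conformally with (7). The bracket above equals
$$2(x_j^\top a_j)^2-b\|a_j\|^2+\|C_j^\top x_j+h_j\|^2-b\|h_j\|^2+\tfrac12\|M_j+M_j^\top\|^2.$$
So the quadratic form separates into three parts.

**The block $M$.** This part is nonnegative. It vanishes only for a constant skew-symmetric $M_j$, which is tangent to $\mathcal O$.

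**The mixed blocks.** Let $c_j$ be one column of $C_j$, and let $h_j$ now denote the matching entry. Put $m=\mathbb E\,x_j^\top c_j$ and $\widehat h=\mathbb Eh_j$. Since $\mathbb Ex_j=0$, Cauchy–Schwarz gives $m^2\le u\operatorname{Var}(c)$, where $\operatorname{Var}(c)=\mathbb E\|c_j-\mathbb Ec_j\|^2$. As $\Lambda\succeq b(I-J)$, this part of the form, divided by $n$, is at least
$$b\operatorname{Var}(c)-b\widehat h^2+\mathbb E(x_j^\top c_j+h_j)^2\ge\frac{bm^2}u-b\widehat h^2+(m+\widehat h)^2=\frac{(m+u\widehat h)^2}u.$$
It can vanish only if $c_j=\bar c+tx_j$ and $h_j=-x_j^\top\bar c-t$ for some $\bar c$ and $t$. The parameter $\bar c$ describes an infinitesimal left rotation, and $t$ describes an infinitesimal right rotation.

**The block $a$.** For $p=r$, its matrix is $\Lambda+(2-3b)I\succ0$. For $p=r+1$, identify $\mathbb R^2$ with $\mathbb C$ and write $a_j=\sum_k\hat a_ke^{\mathrm ikj\vartheta}$. The form, divided by $n$, is
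$$\sum_k(\ell_k-b)|\hat a_k|^2+\frac u2\sum_k\big|\hat a_k+\overline{\hat a_{2-k}}\big|^2.$$
The terms involving $(\hat a_0,\overline{\hat a_2})$ have matrix
$$\begin{pmatrix}u-b&u\\u&\ell_2-b+u\end{pmatrix}.$$
Its determinant is $b[\varrho-2-b(2\varrho-3)]$, so it is positive definite by (8). All other terms are nonnegative. If the form vanishes, then $\hat a_k=0$ for $k\ne\pm1$. Since $n\ge5$, also $\hat a_{-1}=-\overline{\hat a_3}=0$ and $\operatorname{Re}\hat a_1=0$. What remains is a rotation of the plane. This proves the claim.

**Part 1.** With $\Lambda=L/\mu$, the orbit $\mathcal O$ consists of critical points of $\mathcal P$ with equal energy. The Hessian $\mu\mathcal H$ is positive definite on its normal spaces. So these points are local minimizers.

**Part 2.** Since $w_1(1+\gamma b)=1$, the map $F$ fixes $\mathcal O$ pointwise. Let $W'\succeq W$ be the circulant matrix with eigenvalues $w_k'$, so that $\gamma\mathcal H=(\mathbf W')^{-1}-\mathbf D$. By the claim,
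$$\mathbf D^{1/2}\mathbf W\mathbf D^{1/2}\preceq\mathbf D^{1/2}\mathbf W'\mathbf D^{1/2}\preceq I,$$
and the eigenvalue $1$ of the left side has multiplicity at most $\dim\mathcal O$. All its eigenvalues exceed $-1$, because $W\succ-w_1I$ and $\mathbf D\preceq(1+\gamma b)I$.

The differential $DF=\mathbf{WD}$ is self-adjoint for the inner product defined by $\mathbf D$. It is therefore the identity on the tangent space of $\mathcal O$, and it contracts the $\mathbf D$-orthogonal complement by a factor $\rho_0<1$. By symmetry, $\rho_0$ is the same at every point of $\mathcal O$.

By the tubular neighborhood theorem, each stack near $\mathcal O$ is uniquely $\mathbf A+\mathbf V$, with $\mathbf A\in\mathcal O$ and a small $\mathbf V$ in this complement. The function $\delta(\mathbf A+\mathbf V)=\langle\mathbf V,D\Phi(\mathbf A)\mathbf V\rangle^{1/2}$ is Lipschitz near $\mathcal O$. Taylor expansion gives $\delta\circ F\le\rho_0\delta+O(\delta^2)$. Hence, for some $\rho<1$ and all small $\delta_0>0$,
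$$\delta(F(\mathbf X))\le\rho\,\delta(\mathbf X)\qquad\text{whenever }\delta(\mathbf X)\le\delta_0.\tag{16}$$
So $\mathcal O$ attracts a neighborhood of itself. ∎

### D.2 Proof of Theorem 3.7

Suppose that $\sigma_2(W)$ satisfies the relevant bound of Lemma 3.6. By Lemmas 3.1 and 3.6, for almost every initialization all $2n$ blocks of $(\mathbf A,\mathbf A')$ equal one point of $\mathrm{St}(p,r)$. Thus $W$ lands. The upper bounds on $\sigma_\star$ come from the edge in Section 4.1 and the weighted ring in Section 4.2. ∎

### D.3 Proof of Theorem 3.8

Rescale so that $\mu=1$, and let $\mathbf X$ be a second-order critical point. Then $(\mathbf{LX})_i=X_iB_i$. Choose a node with the largest spectral norm $x$, and let $X_ie=xf$ be a top singular pair there. We get $x(1-x^2)=f^\top(\mathbf{LX})_ie\ge0$, so $x\le1$.

For any $\gamma\in(0,1/3]$, let $W_\gamma=(I+\gamma L)^{-1}$. This matrix is symmetric and positive definite, and it fixes $\mathbf 1$. Its entries are nonnegative, because $I+\gamma L$ is a nonsingular M-matrix. Also $\nu(W_\gamma)=1/(1+\gamma\lambda_2(L))$. The two optimality conditions read
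$$\mathbf W_\gamma^{-1}\mathbf X=\Phi(\mathbf X),\qquad\mathbf W_\gamma^{-1}\succeq\mathbf D.$$
Hence $(W_\gamma,\mathbf X)$ is a stable configuration for every such $\gamma$. Lemma 3.6 settles the cases $p=r$ and $p\ge r+2$.

Let $p=r+1$ and $\lambda_2(L)>2/5$, and suppose that $\mathbf X\notin\mathcal C$. The splitting in Lemma 3.2 does not depend on $\gamma$, so we may assume that $\mathbf X$ is reduced. Row III of Lemma 3.3 then applies. We divide the inequalities of Lemma 3.5 by $\gamma$ and let $\gamma\to0$, keeping $\mathbf X$ fixed.

If $r\ge2$, then (5) and Jensen's inequality give
$$0\le\mathbb E\sum_kb_k\Big[1-\sum_lb_l-b_k\Big]\le r\,(\mathbb Eb)\big[1-(r+1)\,\mathbb Eb\big].$$
The right side is negative because $\mathbb Eb\ge3/8$.

If $r=1$, take $c=5/6$ and $d=b-2/5$. Then
$$36\lim_{\gamma\to0}\frac{q_{5/6}(b)}\gamma=2+31b-80b^2-25b^3=-45d-110d^2-25d^3\le-45(d+d^2).$$
The left side has nonnegative average by Lemma 3.5, while the right side has negative average by (4).

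Both cases are contradictory, so $\mathbf X\in\mathcal C$. The examples in Section 4 prove sharpness. ∎

### D.4 Proofs of the corollaries

**Corollary 3.9.** For $3\le n\le9$, we have $\sigma_2(W)\le(1+2\cos(2\pi/9))/3<0.845<20/23$, so the ring lands. Section 4.2 covers $n\ge10$. ∎

**Corollary 3.10.** For part 1, choose $T$ with $\operatorname{dist}(F^T(\mathbf X_0),\mathcal C)<R/4$. The first $T$ unperturbed iterates lie in the open set $\Omega$. By continuity and induction on $k\le T$, the perturbed iterates converge to them as $\alpha_\circ\to0$, uniformly over all admissible $\mathbf S_k$. This gives the claim.

For part 2, choose $\delta_0$ in (16) so that the compact set $\{\delta\le\delta_0\}$ lies in $\Omega\setminus\mathcal C$. If $\delta(\mathbf X_k)\le\delta_0$ and $\alpha_\circ$ is small, then the Lipschitz property of $\delta$ gives
$$\delta(\mathbf X_{k+1})\le\rho\delta_0+C\alpha_\circ G\le\delta_0.$$
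So the iterates never leave this set. ∎
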